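# BOUNDEDNESS OF A NON-INTERIOR-POINT TRAJECTORY FOR $P_0$-COMPLEMENTARITY PROBLEMS UNDER A LOCAL CONDITION AT THE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved that, for suitable parameters, their non-interior-point trajectory for a $P_*$-complementarity problem is bounded if and only if the problem is solvable. We prove this equivalence for every continuous $P_0$-function that satisfies the $P_*$ inequality only near the solutions of large norm. The neighborhoods and constants may depend on the solution in any way. The result holds if the regularization exponent $p$ is at most one, or if the homotopy has no shift terms and $p$ is at most the smoothing exponent $q$. If in addition $2p\le q$, a weaker local inequality suffices, which covers all column sufficient linear problems. In dimension at least two, both parameter ranges are exact. In these settings the entire trajectory of a solvable problem converges when the function is real analytic or piecewise affine. We also give a necessary and sufficient condition for boundedness, valid for all continuous $P_0$-functions and all parameters.

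**Key words.** Complementarity problems, non-interior-point methods, Tikhonov regularization, $P_0$-functions, $P_*$-functions, column sufficiency

**AMS subject classifications.** 90C30, 90C33, 65K10

## 1. Introduction

Given a continuous map $f:R^n\to R^n$, the complementarity problem (CP) asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
We denote its solution set by $S$. For two points $x,v$, we write throughout
$$d=x-v,\qquad w=f(x)-f(v).$$
The map $f$ is a *$P_0$-function* if, whenever $d\neq0$, some index $i$ has $d_i\ne0$ and $d_iw_i\ge0$. It is a *$P_*$-function* if there is a constant $\tau\ge0$ such that, for all $x$ and $v$,
$$(1+\tau)\sum_{d_iw_i>0}d_iw_i+\sum_{d_iw_i\le0}d_iw_i\ge0. \tag{1.1}$$
Monotone functions are $P_*$, and $P_*$-functions are $P_0$.

Non-interior-point trajectories such as that of Hotta and Yoshise [9] need a strictly feasible point. Zhao and Li [16] removed this need by adding a Tikhonov term. For $p>0$ and $q\ge1$, they introduced
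$$H(u,x,y)=\begin{pmatrix}u\\ x+y-\sqrt{(x-y)^2+4u^q}\\ y-f(x)-\operatorname{diag}(u^p)x\end{pmatrix}.$$
For fixed $(a,b,c)\in R^n_{++}\times R^{2n}$, they studied the system
$$H(u,x,y)=\theta(a,b,c),\qquad \theta\in(0,1]. \tag{1.2}$$
If $f$ is a continuous $P_0$-function, (1.2) has a unique solution $(u(\theta),x(\theta),y(\theta))$, continuous in $\theta$ [16, Theorem 4.2]. We call this curve *the trajectory*.

They proved that the trajectory is bounded under a properness condition, which requires a union of sets of approximate solutions to be bounded. They verified this condition when $S$ is nonempty and bounded. For unbounded $S$, their main result [16, Theorem 4.3] states that the trajectory is bounded if and only if $S\neq\emptyset$, under the following assumption.

**Condition 1.1.** (i) $f$ is a continuous $P_*$-function. (ii) $b\le0$, and either $p\le1$, or $p>1$ and $c>0$.

A related trajectory for $P_*$-problems is analyzed in [17]. For the classical Tikhonov trajectory, $P_0$-problems with bounded solution sets are treated by Facchinei and Kanzow [6] and by Ravindran and Gowda [11]. The affine and polynomial cases are studied by Sznajder and Gowda [13]; see also [7, Chapter 12]. Solvability alone does not give boundedness for $P_0$-problems [13, 16].

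Thus there are two standard sufficient hypotheses: $S$ is bounded, or one constant $\tau$ works on the whole space. The second is fragile, since a nonlinear change of scale in one variable can destroy it (Example 3.1). It is natural to ask whether any uniformity is needed.

In this paper we show that, for $p\le1$, none is needed. For a continuous $P_0$-function it suffices that (1.1) holds near each solution of large norm, with a constant depending on that solution. This is automatic for $P_*$-functions and vacuous when $S$ is bounded.

More precisely, we define solutions of type $\kappa$ for $\kappa\in\{1,2\}$. Type 1 is the local $P_*$ inequality, and type 2 is a weaker inequality related to column sufficiency. The corresponding restriction on the parameters is
$$\kappa p\le q,\qquad\text{and}\qquad p\le1\ \text{ or }\ b=c=0. \tag{$\Pi_\kappa$}$$
Our main result, Theorem 4.2, is the following.

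> *Let $f$ be a continuous $P_0$-function and let $(\Pi_\kappa)$ hold. Suppose that, for arbitrarily large $K$, every solution with $\|z\|_\infty=K$ is of type $\kappa$. Then the trajectory is bounded if and only if the CP is solvable.*

For $n\ge2$, the conclusion can fail for every choice of parameters violating $(\Pi_\kappa)$ (Theorem 4.3). In particular, the case $p>1$, $c>0$ of Condition 1.1 has no local version; Remark 4.2 treats it separately.

The proof truncates the homotopy to a cube. Artificial upper bounds are a classical device (see [7], and [10] for linear problems), as is the use of regularization to obtain uniqueness [6]. What we add is a comparison with the truncated system that forces one coordinate of $x(\theta)$ into a short interval above the truncation level. Since there are only $n$ coordinates, $n$ levels bound the whole trajectory.

Section 2 introduces the truncated system, and section 3 the local condition. Boundedness is studied in section 4 and convergence in section 5. Section 6 contains final remarks.

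*Notation.* $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $N=\operatorname{diag}(a^p)$, with diagonal entries $N_i$. Powers and inequalities of vectors are componentwise.

## 2. A truncated homotopy for CPs

We call $\omega=(\varepsilon,h,g,\mu)\in(0,\infty)\times R^n\times R^n\times R^n_+$ a *datum*. Consider the system
$$s=f(x)+\varepsilon Nx+g,\qquad x\ge h,\quad s\ge0,\qquad (x_i-h_i)s_i=\mu_i\ \ \text{for all }i. \tag{2.1}$$
By [16, Lemma 2.2], the pair $x=x(\theta)$, $s=y(\theta)-\theta b/2$ solves (2.1) for
$$\omega(\theta)=(\theta^p,\ \theta\bar h,\ \theta\bar g,\ \theta^qa^q),\qquad \bar h=b/2,\quad \bar g=c-b/2.$$
Also $u(\theta)=\theta a$. Hence the trajectory is bounded exactly when $x(\theta)$ is bounded, and every accumulation point of $x(\theta)$ as $\theta\to0$ lies in $S$.

For $K>\max_ih_i$, the *truncated system at level $K$* is
$$\begin{gathered}t=f(z)+\varepsilon Nz+g+\lambda,\qquad h\le z\le Ke,\quad t\ge0,\quad\lambda\ge0,\\ (z_i-h_i)t_i=\mu_i,\qquad \lambda_i(K-z_i)=0\quad\text{for all }i.\end{gathered} \tag{2.2}$$
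We use the following consequence of the arithmetic–geometric mean inequality:
$$\xi,\eta,\xi',\eta'\ge0,\quad \xi\eta=\xi'\eta'\quad\Longrightarrow\quad(\xi-\xi')(\eta-\eta')\le0. \tag{2.3}$$

**Lemma 2.1.** *Let $f$ be a continuous $P_0$-function. Then (2.2) has a unique solution $(z,t,\lambda)$. For fixed $K$, it depends continuously on $\omega$.*

*Proof.* Put $G(z)=f(z)+\varepsilon Nz+g$ and $\chi(\alpha,m)=(\alpha+\sqrt{\alpha^2+4m})/2$ for $m\ge0$. The function $\chi$ is nondecreasing in $\alpha$. Moreover, $\chi(\xi-\eta,m)=\xi$ if and only if $\xi,\eta\ge0$ and $\xi\eta=m$.

By Brouwer's theorem, the box $[h,Ke]$ contains a point $z$ with
$$z_i=\min\{K,\ h_i+\chi(z_i-h_i-G_i(z),\mu_i)\}\quad\text{for all }i.$$
If the second entry attains the minimum, take $t_i=G_i(z)$ and $\lambda_i=0$. Otherwise $z_i=K$, and we take $t_i=\mu_i/(K-h_i)$. Then
$$\chi(K-h_i-t_i,\mu_i)=K-h_i<\chi(K-h_i-G_i(z),\mu_i),$$
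so $\lambda_i:=t_i-G_i(z)>0$. This gives a solution.

For two solutions, (2.3) gives $(z_i-z_i')(t_i-t_i')\le0$, and complementarity gives $(z_i-z_i')(\lambda_i-\lambda_i')\ge0$. Therefore
$$(z_i-z_i')(f_i(z)-f_i(z'))\le-\varepsilon N_i(z_i-z_i')^2\quad\text{for all }i,$$
and the $P_0$ property yields $z=z'$.

The vector $z$ determines $t$ and $\lambda$. Indeed, $t_i=G_i(z)$ if $z_i<K$, $t_i=\mu_i/(K-h_i)$ if $z_i=K$, and $\lambda=t-G(z)$. These formulas also show that the solution is locally bounded as a function of $\omega$. Limits of solutions are solutions, so uniqueness implies continuity. □

We write $\lambda^K(\omega)$ for the multiplier in (2.2). The next lemma is the key comparison.

**Lemma 2.2.** *Let $f$ be a continuous $P_0$-function, and let $(x,s)$ solve (2.1) for a datum $\omega$.*

(i) *If $\max_ix_i>K>\max_ih_i$, then some index $i$ satisfies*
$$K<x_i\le K+\lambda_i^K(\omega)/(\varepsilon N_i).$$

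(ii) *Suppose that $K_1>\max_ih_i$, that $K_{j+1}\ge K_j+\Lambda_j$ for $j<n$, and that $\|N^{-1}\lambda^{K_j}(\omega)\|\le\Lambda_j\varepsilon$ for $j=1,\dots,n$. Then $\max_ix_i\le K_n+\Lambda_n$.*

*Proof.* (i) Let $(z,t,\lambda)$ solve (2.2). Since $x\ne z$, there is an index $i$ with $x_i\neq z_i$ and
$$\begin{aligned}0&\le(x_i-z_i)(f_i(x)-f_i(z))\\&=(x_i-z_i)(s_i-t_i)-\varepsilon N_i(x_i-z_i)^2+\lambda_i(x_i-z_i).\end{aligned}$$
The first term on the right is nonpositive by (2.3). Hence $\lambda_i>0$ and $0<x_i-z_i\le\lambda_i/(\varepsilon N_i)$. Since $\lambda_i>0$, we have $z_i=K$.

(ii) Suppose that $\max_ix_i>K_n+\Lambda_n$. By (i), each of the $n$ disjoint intervals $(K_j,K_j+\Lambda_j]$ contains a coordinate of $x$. The largest coordinate lies in none of them. This requires $n+1$ coordinates, a contradiction. □

## 3. A local condition

For real numbers $\alpha,\beta$, define
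$$\pi_1(\alpha,\beta)=\max\{\alpha\beta,0\},\qquad \pi_2(\alpha,\beta)=\begin{cases}\min\{|\alpha|,|\beta|\}&\text{if }\alpha\beta>0,\\0&\text{otherwise.}\end{cases}$$
For $\kappa\in\{1,2\}$, a solution $z\in S$ is *of type $\kappa$* if there are an open neighborhood $U$ of $z$ and a constant $C$ such that
$$\max_i(-d_iw_i)\le C\max_j\pi_\kappa(d_j,w_j)\qquad\text{for all }x\in U,\ v\in U\cap S. \tag{3.1}$$

If (1.1) holds on a neighborhood of $z$, then $z$ is of type 1 with $C=n(1+\tau)$. Type 1 implies type 2, because $\pi_1(\alpha,\beta)=\max\{|\alpha|,|\beta|\}\,\pi_2(\alpha,\beta)$ and $d,w$ are locally bounded.

**Condition 3.1.** For the given $\kappa\in\{1,2\}$, there are arbitrarily large numbers $K$ such that every $z\in S$ with $\|z\|=K$ is of type $\kappa$.

This condition holds with $\kappa=1$ if $f$ is a $P_*$-function or if $S$ is bounded. We now give three further sources of it.

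**Example 3.1.** Let $F$ be a continuous $P_*$-function, and let $\varphi_i,\psi_i:R\to R$ be continuously differentiable with positive derivatives. Put
$$f_i(x)=\varphi_i\big(F_i(\psi_1(x_1),\dots,\psi_n(x_n))\big).$$
By the mean value theorem, $d_iw_i$ is a positive multiple of the corresponding product for $F$. On bounded sets the multiples are bounded above and bounded away from zero. Hence $f$ is a $P_0$-function and all solutions are of type 1.

Such an $f$ need not be $P_*$. For instance, take $\psi_1(x_1)=-\exp(-x_1)$ and
$$f_1(x)=f_2(x)=x_2-1-\exp(-x_1).$$
Here $S=\{(r,1+\exp(-r)):r\ge0\}$ is unbounded. Let $v\in S$, $\sigma=\exp(-v_1)-\exp(-v_1-1)$ and $d=(1,-2\sigma)$. Then $d_1w_1=-\sigma$ and $d_2w_2=2\sigma^2$. Since $\sigma\to0$ as $v_1\to\infty$, no constant $\tau$ satisfies (1.1).

The next test uses the Jacobian at a single point.

**Proposition 3.1.** *Let $f$ be a $P_0$-function that is continuously differentiable near $z\in S$. If all principal minors of $J=f'(z)$ of order less than $n$ are positive, then $z$ is of type 1.*

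*Proof.* Suppose not. Then there are pairs $x,v$, indexed by $k$ and tending to $z$, with
$$-d_iw_i>k\max_j\pi_1(d_j,w_j). \tag{3.2}$$
Passing to a subsequence, we may assume that $i$ is fixed and that $d/\|d\|\to\bar d$.

Since $w=Jd+o(\|d\|)$, (3.2) gives $\bar d_j(J\bar d)_j\le0$ for all $j$. A matrix with positive principal minors cannot reverse the sign of a nonzero vector [1, Theorem 3.3.4]. So $\bar d$ has no zero component, and there is $\rho>0$ with $|d_j|\ge\rho\|d\|$ for all $j$ and all large $k$.

Put $\sigma_j=\operatorname{sign}d_j$ and $\delta=1/(\rho k)$. By (3.2),
$$\sigma_iw_i=-|w_i|<0,\qquad \sigma_jw_j\le\delta|w_i|\quad\text{for all }j.$$
The map $x\mapsto(x_i,(f_j(x))_{j\ne i})$ has a nonsingular Jacobian at $z$. By the inverse function theorem, for large $k$ there is a point $x'$ with
$$x_i'=x_i,\qquad f_j(x')=f_j(x)-2\delta|w_i|\sigma_j\ \ (j\ne i),\qquad\|x'-x\|=O(\delta|w_i|).$$
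As $w_i=O(\|d\|)$, the vector $x'-v$ has the sign pattern $\sigma$ for large $k$. Moreover,
$$\sigma_j(f_j(x')-f_j(v))\le-\delta|w_i|<0\quad(j\neq i),$$
$$\sigma_i(f_i(x')-f_i(v))\le-|w_i|+O(\delta|w_i|)<0.$$
This contradicts the $P_0$ property. □

Following the matrix notion of [2], we call $f$ *column sufficient* if, for all $x$ and $v$, the inequalities $d_iw_i\le0$ for all $i$ imply $d_iw_i=0$ for all $i$. Such a function is $P_0$. An affine map is $P_*$ exactly when both its matrix and the transpose are column sufficient [15].

We call $f$ *piecewise affine* if it is continuous and is affine on each of finitely many polyhedra covering $R^n$. The next proof is a polyhedral error bound argument in the spirit of Robinson [12].

**Proposition 3.2.** *If $f$ is piecewise affine and column sufficient, then every solution is of type 2.*

*Proof.* We have $\pi_2(\alpha,\beta)=\max\{0,\min\{\alpha,\beta\},\min\{-\alpha,-\beta\}\}$. Hence the nonnegative functions
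$$m_\pm(x,v)=\max_j\pi_2(d_j,\pm w_j)$$
are piecewise affine. By column sufficiency, $m_-$ vanishes wherever $m_+$ does.

Let $Q$ be a compact cube. Write $Q\times Q$ as a finite union of polytopes on each of which both functions are affine. Choose $C$ such that $m_-\le Cm_+$ at all their vertices. The same inequality then holds on $Q\times Q$. Finally, $-d_iw_i\le\max\{\|d\|,\|w\|\}\,m_-$, and the first factor is bounded on $Q\times Q$. □

## 4. Boundedness of the trajectory

We first replace the properness condition of [16] by a condition that is also necessary. For each level $K$, it involves only the values of $f$ on a compact set.

**Theorem 4.1.** *Let $f$ be a continuous $P_0$-function, and let $p>0$, $q\ge1$ and $(a,b,c)\in R^n_{++}\times R^{2n}$ be arbitrary. The trajectory is bounded if and only if there are arbitrarily large $K$ with*
$$\sup_{\theta\in(0,1]}\theta^{-p}\|\lambda^K(\omega(\theta))\|<\infty. \tag{4.1}$$

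*Proof.* If the trajectory is bounded and $K$ is large, then the solution of (2.1) also solves (2.2) with $\lambda=0$. Thus (4.1) holds.

Conversely, choose $K_1>\|\bar h\|$ satisfying (4.1), and put
$$\Lambda_1=\sup_\theta\theta^{-p}\|N^{-1}\lambda^{K_1}(\omega(\theta))\|.$$
Choose $K_2\ge K_1+\Lambda_1$ satisfying (4.1), and continue up to $K_n$ and $\Lambda_n$. Lemma 2.2(ii) gives $\theta\bar h\le x(\theta)\le(K_n+\Lambda_n)e$ for all $\theta$. □

To verify (4.1), we consider for $\gamma>0$ the set of data
$$\Omega_\kappa(\gamma)=\{\omega:\ 0<\varepsilon\le1,\ \|h\|\le\gamma\varepsilon,\ \|g\|\le\gamma\varepsilon,\ 0\le\mu\le\gamma\varepsilon^\kappa e\}.$$
Under $(\Pi_\kappa)$, all the data $\omega(\theta)$ lie in one such set, with $\gamma$ depending only on the parameters.

**Lemma 4.1.** *Let $f$ be a continuous $P_0$-function satisfying Condition 3.1, and let $S\ne\emptyset$. There are arbitrarily large $K$ with the following property. For each $\gamma>0$, there exist $\Lambda>0$ and $\varepsilon_0\in(0,K/\gamma)$ such that*
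$$\|\lambda^K(\omega)\|\le\Lambda\varepsilon\qquad\text{for all }\omega\in\Omega_\kappa(\gamma)\text{ with }\varepsilon\le\varepsilon_0.$$

*Proof.* Fix $v^0\in S$.

*Step 1: choice of the level.* The solutions of type $\kappa$ form a relatively open subset of the closed set $S$. So the remaining solutions form a closed set, and their norms form a closed subset of $R$. By Condition 3.1, the complement of this subset contains open intervals arbitrarily far to the right.

The norm takes only countably many values at its local minimizers on $S$. Indeed, each such value is the infimum of the norm over the part of $S$ in some ball with rational center and radius.

We can therefore choose $K>\|v^0\|$, as large as we wish, such that every $z\in S$ with $\|z\|=K$ has two properties:

- (a) $z$ is of type $\kappa$;
- (b) every neighborhood of $z$ contains a solution $v$ with $\|v\|<K$.

Fix $\gamma$. Enlarging it if necessary, we may assume that $\gamma\ge\|Nv^0\|$.

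*Step 2: an excluded value of the multiplier.* We claim that there is a positive integer $k$, with $k^2>2\gamma/K$, such that
$$\|\lambda^K(\omega)\|\ne k\varepsilon\qquad\text{for all }\omega\in\Omega_\kappa(\gamma)\text{ with }\varepsilon\le k^{-2}. \tag{4.2}$$

Suppose not. For every large $k$, take a datum in $\Omega_\kappa(\gamma)$ with $\varepsilon\le k^{-2}$ whose solution $(z,t,\lambda)$ of (2.2) has $\|\lambda\|=k\varepsilon$. We suppress the index $k$. All constants in $O(\cdot)$ are independent of $k$.

Along a subsequence, $z\to\bar z$ and $\lambda_i=k\varepsilon$ for a fixed index $i$. Since $\|\lambda\|\le1/k$, passing to the limit in (2.2) gives $t\to f(\bar z)$ and $\bar z\in S$. Since $z_i=K$, we have $\|\bar z\|=K$.

By (a), (3.1) holds on a neighborhood $U$ of $\bar z$. By (b), we can fix $v\in U\cap S$ with $\eta:=K-\|v\|>0$. Put
$$d=z-v,\qquad w=f(z)-f(v),\qquad \alpha=z-h-v,\qquad\beta=t-f(v).$$
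These vectors are bounded, and
$$d=\alpha+O(\varepsilon),\qquad w=\beta-\lambda+O(\varepsilon). \tag{4.3}$$
Since $v$ is a solution,
$$\alpha_j\beta_j=\mu_j-(z_j-h_j)f_j(v)-v_jt_j\le\mu_j\qquad\text{for all }j. \tag{4.4}$$

We show that $\pi_\kappa(d_j,w_j)=O(\varepsilon)$ for every $j$.

Suppose first that $\lambda_j>0$. Then $z_j=K$, so $d_j\ge\eta$ and $t_j=\mu_j/(K-h_j)=O(\varepsilon)$. As $f_j(v)\ge0$, (4.3) gives
$$w_j\le-\lambda_j+O(\varepsilon). \tag{4.5}$$
If $d_jw_j>0$, it follows that $0<w_j=O(\varepsilon)$. Hence $\pi_\kappa(d_j,w_j)=O(\varepsilon)$.

Suppose next that $\lambda_j=0$. By (4.3), there is a constant $C_1$ with $|d_j-\alpha_j|\le C_1\varepsilon$ and $|w_j-\beta_j|\le C_1\varepsilon$.

- If $\kappa=1$, then (4.4) gives $d_jw_j\le\mu_j+O(\varepsilon)=O(\varepsilon)$.
- If $\kappa=2$, then $\pi_2(d_j,w_j)\le C_1\varepsilon+\sqrt{\mu_j}=O(\varepsilon)$. Otherwise $\alpha_j$ and $\beta_j$ would have the same sign and would both exceed $\sqrt{\mu_j}$ in absolute value, contrary to (4.4).

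Now apply (4.5) to the index $i$. For large $k$ we have $z\in U$, and (3.1) yields
$$\eta\,(k-O(1))\,\varepsilon\le-d_iw_i\le C\max_j\pi_\kappa(d_j,w_j)=O(\varepsilon).$$
This is impossible as $k\to\infty$, and the claim follows.

*Step 3: continuation.* Let $k$ satisfy (4.2), and let $\omega\in\Omega_\kappa(\gamma)$ have $\varepsilon\le k^{-2}$. The datum
$$\omega^0=(\varepsilon,0,-\varepsilon Nv^0,0)$$
also belongs to $\Omega_\kappa(\gamma)$. Its solution of (2.2) is $(v^0,f(v^0),0)$.

The segment from $\omega^0$ to $\omega$ stays in $\Omega_\kappa(\gamma)$, and $\varepsilon$ is constant along it. By Lemma 2.1, $\|\lambda^K\|$ is continuous on this segment. It starts at zero and, by (4.2), never equals $k\varepsilon$. Hence $\|\lambda^K(\omega)\|<k\varepsilon$. Take $\Lambda=k$ and $\varepsilon_0=k^{-2}$. □

We can now prove the main result.

**Theorem 4.2.** *Let $\kappa\in\{1,2\}$. Let $f$ be a continuous $P_0$-function satisfying Condition 3.1 for this $\kappa$, and let the parameters satisfy $(\Pi_\kappa)$. Then the trajectory is bounded if and only if the CP has a solution.*

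*Proof.* A bounded trajectory has an accumulation point as $\theta\to0$, which gives a solution.

Conversely, let $S\neq\emptyset$. Choose $\gamma$ such that $\omega(\theta)\in\Omega_\kappa(\gamma)$ for all $\theta$, and let $K>\|\bar h\|$ be a level given by Lemma 4.1. The quantity $\theta^{-p}\|\lambda^K(\omega(\theta))\|$ is bounded for small $\theta$ by that lemma, and it is continuous on $(0,1]$ by Lemma 2.1. Thus (4.1) holds for arbitrarily large $K$, and Theorem 4.1 applies. □

**Corollary 4.1.** *Let $f$ be a continuous $P_0$-function and let $p\le1$. Suppose that, at each solution $z$ outside some bounded set, either*

(i) *$f$ satisfies (1.1) near $z$, with a constant depending on $z$, or*

(ii) *$f$ is continuously differentiable near $z$ and the principal minors of $f'(z)$ of order less than $n$ are positive.*

*Then, for all $q\ge1$ and $(a,b,c)\in R^n_{++}\times R^{2n}$, the trajectory is bounded if and only if the CP has a solution.*

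*Proof.* Apply Proposition 3.1 and Theorem 4.2 with $\kappa=1$. □

*Remark 4.1.* Under the hypotheses of Lemma 4.1, that lemma and Lemma 2.2(ii) give a single bound for all solutions of (2.1) with $\omega\in\Omega_\kappa(\gamma)$ and $\varepsilon$ small. Taking $h=g=\mu=0$ shows that the classical Tikhonov trajectory also stays bounded as $\varepsilon\to0$.

The restriction on the parameters in Theorem 4.2 is exact.

**Theorem 4.3.** *Let $n\ge2$ and $\kappa\in\{1,2\}$, and suppose that the parameters violate $(\Pi_\kappa)$. Then there is a real analytic $P_0$-function for which $S\neq\emptyset$, every solution is of type $\kappa$, and the trajectory is unbounded.*

*Proof.* We specify $(f_1,f_2)$ as a function of $(x_1,x_2)$ and put $f_j\equiv0$ for $j\ge3$. The indices may be permuted. Along the trajectory,
$$s_i=f_i(x)+\theta^pN_ix_i+\theta\bar g_i>0,\qquad (x_i-\theta\bar h_i)s_i=\theta^qa_i^q.$$

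Suppose first that $(\Pi_1)$ fails. Then $p>1$, and either $(\bar h,\bar g)\ne0$ or $p>q$. So one of Cases 1–4 occurs. Each function used in these cases is solvable and has the form of Example 3.1 with $F$ monotone. Its solutions are therefore of both types.

*Case 1: $\bar g_1<0$, or $\bar h=\bar g=0$ and $p>q$.* Take $f\equiv0$. Then $N_1x_1>\theta^{1-p}|\bar g_1|$ or $N_1x_1^2=\theta^{q-p}a_1^q$, respectively. In both cases $x_1\to\infty$.

*Case 2: $\bar g_2>0$.* Choose $L>0$ with $L\bar g_2>a_2^q+\bar g_1$, and take
$$f_2=x_2-L-\exp(-x_1),\qquad f_1=Lf_2.$$
Suppose that the trajectory is bounded. Along some sequence $\theta\to0$ it converges to a solution, whose second coordinate exceeds $L$. Eventually $s_2\le\theta a_2^q/L$, and hence $f_2(x)\le\theta(a_2^q/L-\bar g_2)$. Therefore
$$s_1\le\theta\,(a_2^q-L\bar g_2+\bar g_1+o(1))<0,$$
a contradiction.

*Case 3: $\bar g=0$ and $\bar h_1>0$.* Take $(f_1,f_2)=(x_2,-x_1)$. From $s_2>0$ we get $\theta^pN_2x_2>x_1>\theta\bar h_1$. So $x_2\to\infty$.

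*Case 4: $\bar g=0$ and $\bar h_2<0$.* Take $(f_1,f_2)=(x_2,L+\exp(-x_1))$ with $L\ge4a_2^q/|\bar h_2|$. For small $\theta$ we have $s_2\ge L/2$, so
$$x_2\le\theta\bar h_2+2\theta a_2^q/L\le\theta\bar h_2/2.$$
Then $s_1>0$ gives $\theta^pN_1x_1>\theta|\bar h_2|/2$. So $x_1\to\infty$.

*Case 5: $(\Pi_1)$ holds, $\kappa=2$, and $q<2p$.* This is the only remaining possibility. Take the column sufficient map $(f_1,f_2)=(-x_2,x_2)$, to which Proposition 3.2 applies.

Either $q<2$ or $\bar h=\bar g=0$. In both cases $\theta\bar h$ and $\theta\bar g$ are $o(\theta^{q/2})$. The equation
$$(x_2-\theta\bar h_2)\big((1+\theta^pN_2)x_2+\theta\bar g_2\big)=\theta^qa_2^q,$$
whose two factors are positive, gives $x_2=\theta^{q/2}(a_2^{q/2}+o(1))$. Then $s_1>0$ gives
$$N_1x_1>\theta^{q/2-p}(a_2^{q/2}+o(1))\to\infty.\qquad\square$$

The first power on the right of (3.1) is also needed.

**Example 4.1.** For $\delta,L>0$, let
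$$f_1(x)=x_2-L,\qquad f_2(x)=|x_2-L|^\delta(x_2-L).$$
This function is column sufficient, and $S=R_+\times\{L\}$. Near each solution, (3.1) holds for $\kappa=2$ if the maximum on its right side is raised to the power $1/(1+\delta)$.

Let $(\Pi_2)$ hold, so that $\omega(\theta)\in\Omega_2(\gamma)$ with $\gamma$ independent of $L$. Suppose that the trajectory is bounded. Then $x_2\to L$. If $L$ is large enough, then for small $\varepsilon=\theta^p$,
$$f_2(x)=s_2-\varepsilon N_2x_2-g_2\le\varepsilon\,(2\gamma/L-N_2L/2+\gamma)\le-\varepsilon.$$
Thus $f_1(x)\le-\varepsilon^{1/(1+\delta)}$. Now $s_1>0$ gives $N_1x_1>\varepsilon^{-\delta/(1+\delta)}-\gamma\to\infty$, a contradiction.

*Remark 4.2.* By Theorem 4.3, the case $p>1$, $c>0$ of Condition 1.1 cannot be localized. For a continuous function that is $P_*$ on all of $R^n$, a small change in the argument of [16] extends this case to $b\le0$ and $c>b/2$.

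Indeed, let $v\in S$ and $x=x(\theta)$. Since $h\le0$, the calculation in (4.4) gives $d_j(s_j-f_j(v))\le\mu_j-h_jf_j(v)$. Also $-x_jd_j\le v_j^2/4$. As $p,q\ge1$, we obtain
$$d_jw_j\le\theta(C-\bar g_jx_j)\qquad\text{for all }j,$$
with $C$ independent of $\theta$. Since $\bar g>0$ and $x$ is bounded below, the positive products are $O(\theta)$. Then (1.1) bounds every $\bar g_jx_j$ from above.

## 5. Limiting behavior of the trajectory

We first record a consequence of Lemma 4.1. For $P_0$-problems with bounded solution sets it is known [5, 8].

**Lemma 5.1.** *If $f$ is a continuous $P_0$-function satisfying Condition 3.1, then $S$ is connected.*

*Proof.* Suppose that $S$ is the disjoint union of closed sets $S_0\ni v^0$ and $S_1\ni v^1$. Take $K>\max\{\|v^0\|,\|v^1\|\}$ as in Lemma 4.1, and put $Q=[0,K]^n$. For small $\varepsilon$, consider the data
$$\big(\varepsilon,\ 0,\ -\varepsilon N((1-r)v^0+rv^1),\ 0\big),\qquad r\in[0,1].$$
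The corresponding points $z$ in (2.2) form a path in $Q$ from $v^0$ to $v^1$. This path contains a point equidistant from the disjoint compact sets $S_0\cap Q$ and $S_1\cap Q$.

By Lemma 4.1, the multipliers tend to zero uniformly as $\varepsilon\to0$. So any limit of these equidistant points lies in $S\cap Q$. It is then at distance zero from both sets, which is impossible. □

Part (i) of the next theorem follows the idea used in [13] for polynomial maps. Part (ii) extends [16, Theorem 5.1(ii)], where $f$ is monotone on the whole space.

**Theorem 5.1.** *Let $f$ be a continuous $P_0$-function and let $S\neq\emptyset$.*

(i) *Suppose that Condition 3.1 and $(\Pi_\kappa)$ hold for the same $\kappa$. If $f$ is real analytic or piecewise affine, then $x(\theta)$ converges to a solution as $\theta\to0$.*

(ii) *Suppose that $f$ is monotone in a neighborhood of each solution. Let $p<q$, and let $p<1$ or $b=c=0$. Then $x(\theta)$ converges to the unique minimizer of $v^TNv$ over $S$.*

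*Proof.* In both cases the trajectory is bounded by Theorem 4.2, used with $\kappa=1$ in case (ii).

(i) Choose a compact cube containing all the points $x(\theta)$. The restriction of $f$ to this cube and the power functions of $\theta$ are definable in the structure $R_{\mathrm{an,exp}}$, which is o-minimal [4]. Since (1.2) determines $x(\theta)$ uniquely, $x(\cdot)$ is definable. A bounded definable function on $(0,1]$ has a limit at zero, by the monotonicity theorem [3, Chapter 3]. This limit lies in $S$.

(ii) Let $f$ be monotone on an open cube $U$ around a solution. By Minty's lemma [7],
$$S\cap U=\{v\in U\cap R^n_+:\ f(x)^T(x-v)\ge0\ \text{ for all }x\in U\cap R^n_+\},$$
which is convex. Thus $S$ is closed and locally convex, and it is connected by Lemma 5.1. The Tietze–Nakajima theorem [14] states that such a subset of $R^n$ is convex.

Let $x^*$ be an accumulation point of $x(\theta)$ as $\theta\to0$, and let $U$ be such a cube around $x^*$. For $v\in S\cap U$ and $x=x(\theta)\in U$, monotonicity and the calculation in (4.4) give
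$$0\le d^Tw\le e^T\mu+h^T(s-f(v))-\varepsilon\,d^TNx-d^Tg.$$
The assumptions on the parameters make $\mu$, $h$ and $g$ all $o(\varepsilon)$. Dividing by $\varepsilon$ and passing to the limit, we obtain
$$(x^*-v)^TNx^*\le0\qquad\text{for all }v\in S\cap U.$$
So $x^*$ is a local minimizer of the strictly convex function $v^TNv$ on the convex set $S$. It is therefore the unique global minimizer, and the entire trajectory converges to it. □

Proposition 3.2 and Theorem 5.1(i) give the following result. For affine maps it removes the row sufficiency contained in the $P_*$ assumption, at the cost of requiring $2p\le q$. Case 5 above shows that this requirement cannot be dropped.

**Corollary 5.1.** *Let $f$ be piecewise affine and column sufficient; for example, let $f(x)=Mx+r$ with $M$ a column sufficient matrix. If $(\Pi_2)$ holds, then the trajectory converges as $\theta\to0$ if and only if the CP has a solution.*

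## 6. Final remarks

For continuous $P_0$-problems and parameters satisfying $(\Pi_\kappa)$, we have shown that a local inequality at the solutions on a sequence of expanding cube boundaries makes boundedness of the trajectory equivalent to solvability. Within this parameter range, bounded solution sets and $P_*$-functions are special cases of one result. The result also covers nonlinear rescalings of $P_*$-problems, the smooth problems of Corollary 4.1(ii), and, when $2p\le q$, column sufficient piecewise affine problems.

Condition 3.1 is a sufficient condition, and we do not claim that it is necessary; the exact criterion is Theorem 4.1. Convergence of the entire trajectory is proved only under the additional hypotheses of section 5. Our bound comes from a compactness argument and is not explicit. An explicit version would be needed for a complexity analysis of path-following methods on these larger classes.
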